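\documentclass[amssymb,amsmath,pre,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof:]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\newenvironment{remark}[1][Remark(s):]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\End}{\mathrm{End}}

\begin{document}

\title{Planar Graphical Models over Arbitrary Alphabets which are Easy in an Unknown Gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A planar graphical model is easy if a change of basis on every edge turns its factor functions into Wick (matchgate) weights. We show that the partition function of such a model can be computed in polynomial time without knowing the bases. Alphabets and vertex degrees are arbitrary, and the bases may be rectangular and may vary from edge to edge. The only extra input is the $\mathbb{Z}_2$ symmetry that plays the role of fermion parity. We recover this symmetry too under an explicit rank condition, which holds generically on every planar graph of minimum degree three. The algorithm rests on a rigidity theorem: if the partition function is nonzero, the fermions are the only odd operators that can be pushed through the graph indefinitely, apart from operators circulating along closed walks. In the absence of such walks the Wick gauge is unique.
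\end{abstract}

\maketitle

\section{Introduction}

The dimer model and the zero-field Ising model on a planar graph are solved by Pfaffians \cite{Kas,Fis}. Valiant's holographic algorithms \cite{Val} enlarged this list by allowing a linear change of basis on the edges. Chernyak and Chertkov \cite{CC} described the resulting binary models on a given graph in two steps: choose vertex weights obeying Wick's rule, then apply an arbitrary gauge transformation on every edge. The first problem they left open was to carry the approach over to $q$-ary alphabets.

Easy $q$-ary models are simple to manufacture. One replaces each edge by several binary wires, chooses Wick weights, and scrambles the states of each edge by an arbitrary matrix. The difficulty lies in the opposite direction. Suppose that only the scrambled tables are given. Is the model still easy? A Pfaffian formula exists, but to write it down one apparently has to solve a nonlinear system with $q^2$ unknowns per edge, coupled over the whole graph. A single vertex does not determine the solution: a generic vertex of degree three is a Wick weight in a continuum of essentially different bases.

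Our answer uses operators in place of bases. In a Wick model a fermion operator on one edge of a vertex can be traded for a sum of fermion operators on the other edges, and this can be repeated forever. The odd operators with this property form a vector space. It is found by linear algebra, and its definition makes no reference to a gauge. The space could be too large, since it might contain cubic and higher polynomials in the fermions. We prove that this happens in only one way when the partition function is nonzero: the extra operators travel along closed walks without ever branching.

The results are as follows.
\begin{itemize}
\item Given its fermion parity, every planar model that is equivalent to a Wick model can be solved in time polynomial in the size of its tables (Theorem \ref{thm:main}). Neither the alphabets nor the degrees need be bounded, and no genericity is assumed.
\item For a nonvanishing model without operators circulating in this way, the Wick gauge with a given parity is unique and is found by linear algebra (Theorem \ref{thm:unique}).
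\item Under a rank condition that holds generically, the parity is itself computed from the tables, so that no side information is needed (Theorem \ref{thm:parity}).
\end{itemize}

The closest earlier work concerns the search for the basis. Cai and Lu \cite{CL} decide in polynomial time whether symmetric binary factors become matchgates in one common basis. Edge-dependent binary bases were studied by Morton \cite{Mor} and by Margulies and Morton \cite{MM}, who find them for small gates by Gr\"obner basis computations. For larger alphabets, Chen \cite{Chen} and Xia \cite{Xia} bound the number of wires per edge under rank and other structural hypotheses, and Liu and Meng \cite{LM} show that for a common basis there is in general no bound in terms of $q$ alone. These results on the number of wires do not give a way to find the bases. Chapman and Flammia \cite{CF} solve a related recognition problem for Hamiltonians whose Pauli terms are given. We know of no earlier polynomial algorithm for unknown edge-dependent gauges on larger alphabets.

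Several of our tools are borrowed. The description of matchgates by Gaussian tensors and pure spinors is in \cite{Bra,LMN}. Linear relations among lattice fermions go back to \cite{KC}, and are an instance of the nonlocal currents of \cite{BF}. Our pruning procedure is a linear form of arc consistency \cite{Mac}. The rigidity proof uses the maximal destabilizing subobject of \cite{HN}, the realization of locally consistent distributions on graph covers \cite{VK}, and Harrison's argument for the unique decomposition of higher forms \cite{Har}.

Two things are not achieved here. We do not find the parity for all degenerate models. And although we compute the partition function in the presence of circulating operators, we do not decide in that case whether a Wick gauge exists.

Section \ref{sec:def} introduces the models and states the theorems. Section \ref{sec:rigid} proves rigidity, Section \ref{sec:alg} constructs the algorithm, and Section \ref{sec:parity} recovers the parity. Section \ref{sec:concl} lists open problems. Bit complexity is treated in the Appendix.

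\section{Models, Currents and Main Statements}
\label{sec:def}

Let ${\cal G}$ be a connected plane graph with at least one edge and no self-loops. An edge $e$ consists of two half-edges $h,\bar h$. The half-edges at a vertex are its \emph{legs}, listed in cyclic order. We work over $\mathbb{C}$, but the structural arguments hold over any algebraically closed field of characteristic other than two.

\subsection{Wick models and hidden Wick models}

A \emph{model} assigns a finite-dimensional space $F_h$ to each half-edge, a tensor $f_v\in\bigotimes_{h\in v}F_h$ to each vertex, and a bilinear form $g_e$ on $F_h\otimes F_{\bar h}$ to each edge. Its partition function is
\begin{equation}
Z=\Big\langle \bigotimes_e g_e,\ \bigotimes_v f_v\Big\rangle .
\label{Z}
\end{equation}
For the usual $q$-ary edge model, $F_h=\mathbb{C}^q$ and $g_e$ is the Kronecker delta. The \emph{size} $N$ is the total number of entries in the tables of the factors $f_v,g_e$. A model is \emph{graded} if each $F_h$ is split into an even and an odd part so that each $g_e$ is even and each $f_v$ is even or odd. The operator $P_h=\pm1$ defining the splitting is the \emph{parity}.

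\begin{definition}[Wick model.]
A Wick weight is a function on $\{0,1\}^n$ of the form $w(x\oplus x_0)=c\,\mathrm{Pf}\,W[x]$. Here $c\neq0$, the string $x_0$ is fixed, and $W[x]$ is the principal submatrix selected by $x$ from a skew-symmetric matrix $W$. In a Wick model each edge consists of $k_e\ge0$ parallel binary wires, $g_e$ identifies their two ends, and each $f_v$ is a Wick weight of its wires in their cyclic order. It is graded by the number of occupied wires, possibly shifted by one.
\end{definition}

Wick weights are exactly the nonzero matchgate signatures. They are preserved by cyclic shifts and by reversal of the arguments \cite{Bra}.

\begin{definition}[Transfer. Hidden Wick model.]
Let $m$ be a linear map acting on a half-edge shared by $v$ and $e$. A transfer replaces the pair $(f_v,\,g_e m)$ by $(mf_v,\,g_e)$, or conversely. Models joined by a chain of transfers are equivalent. A hidden Wick model is a model equivalent to a Wick model. A graded hidden Wick model is a graded model joined to a Wick model through graded models by even transfers.
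\end{definition}

\begin{remark}
Transfers preserve $Z$. Invertible transfers are the gauge transformations of \cite{CC}. Non-invertible ones account for Valiant's rectangular bases, with any number of wires, and for the three-letter re-summations used in \cite{CC}.
\end{remark}

The \emph{support} of $f_v$ on a leg $h$ is the smallest subspace of $F_h$ to which $f_v$ is confined. A model is \emph{reduced} if all supports are full and all $g_e$ are nondegenerate.

\begin{lemma}
\label{lem:reduce}
Repeatedly restrict some $F_h$ to the support of $f_v$, or divide it by the kernel of $g_e$. This ends in a reduced model which, up to gauge, depends only on the equivalence class of the input. The same holds for graded models.
\end{lemma}
\begin{proof}
Each nontrivial step lowers $\sum_h\dim F_h$. Two restrictions commute, as do two quotients, and as do a restriction and a quotient at the same half-edge. For a restriction and a quotient at different half-edges, the two orders agree once the first step of each is repeated. The result is therefore unique by Newman's lemma \cite{New}. A partial restriction or quotient followed by the full one equals the full one, so partial steps do not change the result. Factoring $m$ into a surjection and an injection writes any transfer in terms of partial steps.
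\end{proof}

\subsection{The fermionic form}

For a graded model let $Z^F$ be the contraction (\ref{Z}) with graded tensor products, so that odd objects on different half-edges anticommute. The next lemma is the sign computation behind the suitable orientations of \cite{CC}.

\begin{lemma}
\label{lem:sign}
One can find in polynomial time a sign and numbers $\epsilon_e\in\{0,1\}$, depending only on ${\cal G}$ and the parities of the $f_v$, such that $Z(f,g)=\pm Z^F(f,gP^{\epsilon})$.
\end{lemma}
\begin{proof}
Let $n_e\in\mathbb{Z}_2$ be the parity carried by $e$ in a term of (\ref{Z}). Nonzero terms have $n$ in a fixed coset of the space of $\mathbb{Z}_2$-cycles. Graded contraction multiplies the term by $(-1)^{Q(n)}$, where $Q$ is an explicit quadratic polynomial. Its polar form counts the pairs of edges that interleave in the list of all legs. On cycles this is the intersection index of the thickened graph, which vanishes by planarity. Hence $Q$ agrees on the coset with an affine function $c+\sum_e\epsilon_en_e$, found by linear algebra.
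\end{proof}

We call $(f,gP^\epsilon)$, with graded contraction, the \emph{fermionic form}. Until Section \ref{sec:parity} all operators act on this form, and we drop the superscript $F$.

\begin{definition}[Gaussian model.]
A fermion space on $F_h$ is a space $V_h$ of odd operators, with scalar anticommutators $\langle u,u'\rangle=uu'+u'u$, such that $\End F_h$ is the Clifford algebra $\Cl(V_h)$. A nonzero factor is Gaussian if it is annihilated by a subspace of half the dimension of the direct sum of the $V_h$ over its legs. A model is Gaussian if all its factors are Gaussian for some choice of fermion spaces.
\end{definition}

For the span of the usual creation and annihilation operators, the Gaussian tensors are the Wick weights \cite{Bra,LMN}. So the fermionic form of a Wick model is Gaussian. Conversely, if a reduced model has a Gaussian fermionic form, then a Fock basis of $F_h$ and the dual basis of $F_{\bar h}$, chosen on each edge, make it a Wick model.

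We use the following standard facts about pure spinors \cite{Che}, and their duals for covectors. Let $f\in F$ be Gaussian with annihilator $L\subset V$.
\begin{itemize}
\item[(G1)] $L=L^\perp$, and $L$ determines $f$ up to a scalar. The filtration of $F=\Cl(V)f$ by Clifford degree has associated graded space $\Lambda(V/L)$.
\item[(G2)] The pairing of $f$ with a Gaussian covector is nonzero if and only if their annihilators intersect trivially.
\item[(G3)] For $u\in V$, the vector $uf$ is Gaussian or zero.
\item[(G4)] If $R\subset V$ is isotropic, then $R^\perp/R$ is a fermion space on both $\ker R$ and $F/RF$. The image of $f$ in $F/RF$ is nonzero exactly when $L\cap R=0$. In that case the image is Gaussian with annihilator $(L\cap R^\perp+R)/R$. The same formula holds for $f$ as an element of $\ker R$ when $R\subset L$.
\end{itemize}
By (G1) and (G4), the support of a Gaussian factor on a leg $h$ is $\ker(L\cap V_h)$. Thus the steps of Lemma \ref{lem:reduce} keep a model with $Z\ne0$ Gaussian. In particular, \emph{the reduced fermionic form of a graded hidden Wick model with $Z\neq0$ is Gaussian.}

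\subsection{Currents and loops}

The following objects are defined for any reduced graded model and transform covariantly under gauge transformations.

\begin{definition}[Current. Propagating system.]
A current of a vertex is a tuple of odd operators $x_i\in\End F_i$ with $\sum_ix_if_v=0$. A current of an edge is a pair of odd operators with $g_e(x_h+x_{\bar h})=0$. A family of spaces $X_h$ of odd operators is propagating if, for every factor and each of its legs $h$, every element of $X_h$ extends to a current whose components all lie in the family.
\end{definition}

From now on $X$ denotes the largest propagating system. To compute it, start from all odd operators and repeatedly discard those that do not extend. Each round is linear algebra, and at most $\sum_h(\dim F_h)^2$ rounds change anything.

An operator $x$ on a leg $i$ is \emph{transported} to an operator $y$ on another leg $j$ of the same vertex if $xf_v=yf_v$. It is transported across an edge if $g_ex=g_ey$. The operator $y$ is unique because the model is reduced. Transport preserves parity and reverses products, up to the usual sign for two odd operators.

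\begin{definition}[Thick loop.]
The algebra of a closed, cyclically non-backtracking walk consists of the operators on its first half-edge that can be transported around it any number of times. The walk is a thick loop if this algebra has dimension at least $8$.
\end{definition}

\subsection{Statements}

An \emph{operation} is an arithmetic operation, a zero test, or the extraction of a root of a univariate polynomial of degree at most $N$.

\begin{theorem}
\label{thm:main}
There is an algorithm that takes any graded planar model and, after $N^{O(1)}$ operations, either returns its partition function or reports failure. On a graded hidden Wick model it can fail only if $Z=0$. Thus it determines $Z$ for every graded hidden Wick model. For such models with integer tables in homogeneous bases, $Z$ is computable in randomized polynomial time on a Turing machine.
\end{theorem}

\begin{theorem}
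\label{thm:unique}
In a reduced Gaussian model with $Z\ne0$ and no thick loop, $V_h=X_h$ for every $h$. In particular the fermion spaces are unique, and two graded Wick gauges differ only by a Bogoliubov transformation on each edge.
\end{theorem}

The last statement involves a local rank condition on an edge, being \emph{resolved}, which is defined in Section \ref{sec:parity}.

\begin{theorem}
\label{thm:parity}
Suppose that in the reduced form of an ungraded hidden Wick model every cycle contains a resolved edge. Then $Z$ can be computed from the tables alone, within the bounds of Theorem \ref{thm:main}. If ${\cal G}$ has minimum degree at least three and all edges have the same number of wires, this condition holds for a dense open set of Wick weights, and for all models equivalent to them.
\end{theorem}

\section{Proof of rigidity}
\label{sec:rigid}

Throughout this Section the model is reduced and Gaussian, with $Z\ne0$. Write $L_v\subset V_v=\bigoplus_{i\in v}V_i$ and $K_e\subset V_h\oplus V_{\bar h}$ for the annihilators. The space $K_e$ is the graph of an isomorphism, which we use to identify $V_h$ and $V_{\bar h}$ with a single space $V_e$. This identification changes the sign of the bilinear form.

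At a vertex, $L_v\cap V_i=0$, and so $L_v$ projects onto each $V_i$. We regard each $V_i$ as a subspace of
\[
W_v=V_v/L_v=L_v^* .
\]
Intersections of spaces on different legs are taken in $W_v$. An operator $x\in\Cl(V_i)$ of degree at most $r$ has a \emph{symbol} $\bar x\in\Lambda^rV_i$. By (G1), a current with components of degree at most $r$ satisfies
\begin{equation}
\sum_i\bar x_i=0\quad\mbox{in }\Lambda^rW_v .
\label{symbol}
\end{equation}

\begin{lemma}
\label{lem:transport}
The operators that can be transported from leg $i$ to leg $j$ form the algebra $\Cl(V_i\cap V_j)$. Hence the operators that can be transported along any walk form an algebra $\Cl(U)$ with $U\subset V_h$.
\end{lemma}
\begin{proof}
Elements of $V_i\cap V_j$ are transported, and so are their products. Conversely, if $xf_v=yf_v$, the top symbols of $x$ and $y$ agree and lie in $\Lambda^rV_i\cap\Lambda^rV_j=\Lambda^r(V_i\cap V_j)$. Subtract a transported operator with this symbol and use induction on $r$. For walks, use $\Cl(U)\cap\Cl(U')=\Cl(U\cap U')$.
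\end{proof}

This proof uses only that $V_i$ and $V_j$ inject into $W_v$. The hypothesis $Z\neq0$ enters next.

\subsection{Counting dimensions on the graph and its covers}

By (G2), $L=\bigoplus_vL_v$ and $K=\bigoplus_eK_e$ are complementary in $\bigoplus_hV_h$. The spaces $V_e$ and $L_v$ can be pulled back to any covering graph of ${\cal G}$.

\begin{lemma}
\label{lem:delta}
On any finite cover of ${\cal G}$, for any $b\geq1$ and any subspaces $U_e\subset V_e^{\oplus b}$,
\[
\delta(U):=\sum_e\dim U_e-\sum_v\dim\Big(L_v^{\oplus b}\cap\bigoplus_{e\ni v}U_e\Big)\ \ge\ 0 .
\]
\end{lemma}
\begin{proof}
On ${\cal G}$ itself, $\bigoplus_hU_h$ has dimension $2\sum_e\dim U_e$ and meets $K^{\oplus b}$ in half of that dimension. Its intersection with $L^{\oplus b}$ is independent of its intersection with $K^{\oplus b}$, which gives the inequality.

On a regular cover, use $\delta(U+U')+\delta(U\cap U')\le\delta(U)+\delta(U')$. The minimizers of $\delta$ are closed under sums, so there is a unique largest one. It is invariant under deck transformations, hence pulled back from ${\cal G}$, and so the minimum is nonnegative. Finally, every connected finite cover is covered by a finite regular cover, and pulling back multiplies $\delta$ by the degree.
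\end{proof}

\begin{lemma}
\label{lem:nobranch}
Suppose that subspaces $S_e\subset V_e$ satisfy $S_i=\sum_{j\ne i}S_{ij}$ at every vertex, where $S_{ij}=S_i\cap S_j$. Then at every vertex
\[
S_i=\bigoplus_{j\ne i}S_{ij},\qquad \sum_iS_i=\bigoplus_{i<j}S_{ij}.
\]
\end{lemma}
\begin{proof}
Choose a basis of $\sum_iS_i$ from $\bigcup S_{ij}$. Each basis vector lies in at least two of the $S_i$, so $2\dim\sum_iS_i\le\sum_i\dim S_i$. Equivalently, $\dim(L_v\cap\bigoplus_iS_i)\ge\frac12\sum_i\dim S_i$. Summing over $v$ gives $\delta(S)\le0$, so Lemma \ref{lem:delta} forces equality at every vertex. Thus each basis vector lies in exactly two of the $S_i$, and each $S_i$ is spanned by the basis vectors it contains.
\end{proof}

\subsection{An invariant projection}

\begin{lemma}
\label{lem:proj}
Let $Q_e\subset\End V_e$ and $Q_v\subset\bigoplus_{e\ni v}Q_e$ be subspaces. Suppose that each $Q_v$ preserves $L_v$ and projects onto every $Q_e$ with $e\ni v$. Then for every $v$ there is a projection $p$ of $V_v$ onto $L_v$ that commutes with $Q_v$.
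\end{lemma}
\begin{proof}
\emph{Step 1.} Let $\Psi=C+\Phi$, where $C$ is a scalar $b\times a$ matrix and $\Phi$ is a $b\times a$ matrix with entries in $Q_v$. We claim that
\begin{equation}
\Psi(L_v^{\oplus a})=\Psi(V_v^{\oplus a})\cap L_v^{\oplus b}.
\label{pure}
\end{equation}
The hypotheses, the complementarity of $L$ and $K$, and a failure of (\ref{pure}) are all statements about the ranks of finitely many matrices. Take the ring generated by their entries and by the inverses of their nonzero minors, and divide by a maximal ideal. This preserves the ranks and yields a finite field. Since Lemma \ref{lem:delta} used only complementarity, it suffices to prove (\ref{pure}) over a finite field.

Let $\Omega_v$ and $\Omega_e$ be the finite sets of $b\times a$ matrices with entries in $Q_v$ and $Q_e$. Choose $D$ divisible by all $|\Omega_v|$. Take $D$ copies of each vertex and label them by $\Omega_v$, using all labels equally often. The maps $\Omega_v\to\Omega_e$ are linear and onto, so each label in $\Omega_e$ occurs equally often at the two ends of $e$. Matching equal labels produces a finite cover. On it $C+\Phi$ is defined consistently on every edge, and every $\Phi\in\Omega_v$ occurs at some vertex.

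Let $U_e$ and $I_e$ be the kernel and the image of this map on an edge of the cover. Applying the rank--nullity theorem on edges and at vertices, and using $\sum_e\dim V_e=\sum_v\dim L_v$, we get
\[
\delta(U)+\delta(I)=-\sum_v\Big[\dim\big(\Psi(V_v^{\oplus a})\cap L_v^{\oplus b}\big)-\dim\Psi(L_v^{\oplus a})\Big],
\]
where the sum runs over the cover. The left side is nonnegative, and so is every bracket. Hence all brackets vanish, which proves (\ref{pure}).

\emph{Step 2.} Let $\varphi^1,\ldots,\varphi^m$ be a basis of $Q_v$, and let $d^1,\ldots,d^m$ be the induced operators on $W_v$. On $\mathrm{Hom}(W_v,V_v)=V_v^{\oplus a}$, the map $\Psi Y=(\varphi^tY-Yd^t)_t$ has the form treated in Step 1. If $Y_0$ is any section of $V_v\to W_v$, then $\Psi Y_0$ takes values in $L_v$. By (\ref{pure}), $\Psi Y_0=\Psi Y_1$ for some $Y_1$ with values in $L_v$. The image of the section $Y_0-Y_1$ is a $Q_v$-invariant complement to $L_v$. Project along it.
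\end{proof}

\subsection{Nonlinear currents form strands}

Let $X^{\le r}$ be the part of $X$ of degree at most $r$. Let ${\cal P}_e\subset\Lambda^rV_e$ be its space of symbols, and let $S_e$ be the smallest subspace with ${\cal P}_e\subset\Lambda^rS_e$. Note that $V\subset X$, because $V$ is propagating.

\begin{proposition}
\label{prop:strands}
For every odd $r\ge3$, each $S_e$ is a direct sum of subspaces of dimension at least $r$, called pieces, with the following properties.

(i) ${\cal P}_e$ lies in the sum of the $r$-th exterior powers of the pieces.

(ii) At a vertex, each piece on a leg $i$ coincides with a piece on exactly one other leg $j$, and $S_i\cap S_j$ is the sum of the pieces shared by $i$ and $j$.

(iii) The odd part of the Clifford algebra of each piece lies in $X$.
\end{proposition}

By (ii), the pieces link up along closed non-backtracking walks, which we call \emph{strands}.

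\begin{proof}
We use downward induction on $r$, assuming that $X^{\le r}$ is propagating. This holds for large $r$.

\emph{Step 1: $S_i=\sum_{j\ne i}S_{ij}$.} Regard symbols as alternating forms on $V_i$. Given a current of $v$ in $X^{\le r}$ and vectors $\ell^1,\ldots,\ell^{r-2}\in L_v$, define $\varphi=(\varphi_i)$ by
\[
\langle\varphi_iu,u'\rangle=\bar x_i(\ell^1_i,\ldots,\ell^{r-2}_i,u,u').
\]
By (\ref{symbol}), $\varphi L_v\subset L_v^\perp=L_v$. Let $Q_v$ be the span of all such $\varphi$. Its projection to a leg is the span of all $(r-2)$-fold contractions of ${\cal P}_e$, which is the same at both ends of $e$. Lemma \ref{lem:proj} therefore gives a projection $p$ whose blocks satisfy
\[
\varphi_ip_{ij}=p_{ij}\varphi_j .
\]
View matrix entries as linear functions of $\ell^1$, that is, as elements of $W_v$. The entries of the various $\varphi_i$ span $S_i$. The displayed relation shows that for $j\neq i$ the entries of $\varphi_ip_{ij}$ and of $p_{ji}\varphi_i$ lie in $S_{ij}$.

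Given $u\in V_i$, choose $\ell\in L_v$ with $\ell_i=u$. Since $p\ell=\ell$,
\[
\varphi_iu=p_{ii}\varphi_iu+\sum_{j\ne i}\varphi_ip_{ij}\ell_j .
\]
The first term is the $i$-component of $p\varphi_iu\in L_v$. Because $L_v\cap V_i=0$, it is a fixed linear function of the other components $p_{ji}\varphi_iu$. So all entries of $\varphi_i$ lie in $\sum_{j\neq i}S_{ij}$, as claimed.

\emph{Step 2: the symbols split.} Apply Lemma \ref{lem:nobranch}, and expand (\ref{symbol}) in a basis adapted to $\bigoplus S_{ij}$. A monomial involving both $S_{ij}$ and $S_{ik}$, with $j\neq k$, can occur only in $\bar x_i$, so its coefficient is zero. Therefore
\begin{equation}
\bar x_i=\sum_{j\ne i}\bar x_{ij},\qquad \bar x_{ij}=-\bar x_{ji}\in\Lambda^rS_{ij}.
\label{split}
\end{equation}

\emph{Step 3: pieces.} Call $S_e=\bigoplus_\alpha S^\alpha$ a splitting if ${\cal P}_e\subset\bigoplus_\alpha\Lambda^rS^\alpha$. Equivalently, each projection $\pi$ onto a summand gives the same result whichever tensor slot of an element $\bar x\in{\cal P}_e$ it is applied to. For two such projections, with subscripts denoting slots,
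\[
\pi_{(1)}\pi'_{(1)}\bar x=\pi_{(1)}\pi'_{(2)}\bar x=\pi'_{(2)}\pi_{(3)}\bar x=\pi_{(3)}\pi'_{(1)}\bar x=\pi'_{(1)}\pi_{(1)}\bar x .
\]
Here $r\ge3$ is used. By minimality of $S_e$, the projections commute, and their product has the same property. Thus any two splittings have a common refinement, and there is a unique finest one. Its summands are the pieces. Each carries a nonzero $r$-form, so it has dimension at least $r$.

By (\ref{split}), each $S_{ij}$ is a sum of pieces. These form the finest splitting of the space of all components $\bar x_{ij}$, and this space is the same when seen from $i$ and from $j$. This proves (i) and (ii). The odd parts of the Clifford algebras along a strand form a propagating system, which proves (iii).

\emph{Step 4: induction.} Extend $x\in X_h^{\le r-2}$ to a current of its vertex in $X^{\le r}$. By (\ref{split}) and (iii), we can subtract two-leg currents in $X^{\le r}$ so as to remove all symbols of degree $r$. Nothing is subtracted on the leg $h$, where the symbol is already zero. Transport across edges preserves degree. Hence $X^{\le r-2}$ is propagating.
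\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}:]
If $X\ne V$, then ${\cal P}\neq0$ for some odd $r\ge3$. A strand then exists, and it is a thick loop.
\end{proof}

\section{Construction of the algorithm}
\label{sec:alg}

We keep the assumptions of Section \ref{sec:rigid}. The algorithm does not know the spaces $V_h$. For an even operator $a$ on $F_h$, let $M(a)$ be the model with $g_e$ replaced by $g_ea$, and let $Z(a)$ be its partition function. We call $a$ a \emph{cut} if it is not invertible, $Z(a)\ne0$, and the reduced form of $M(a)$ is Gaussian. We show how to compute the ratio $Z/Z(a)$, and then how to find a cut.

\subsection{Ratios of partition functions}

Let $\rho\in F_h\otimes F_{\bar h}$ be the contraction of all factors except $g_e$, so that $Z(a)=g_e(a\rho)$. Consider the families of odd operators, one per half-edge, that are currents of every factor except possibly $g_e$. They are the solutions of a linear system of polynomial size, and each satisfies
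\begin{equation}
(x_h+x_{\bar h})\rho=0 .
\label{env}
\end{equation}

\begin{lemma}
\label{lem:env}
Equations (\ref{env}) determine $\rho$ up to a scalar.
\end{lemma}
\begin{proof}
Let $K'=\bigoplus_{e'\ne e}K_{e'}$. The families include $L\cap(K'\oplus V_h\oplus V_{\bar h})$. Since $L$ and $K$ are complementary, this space has dimension $\dim V_h$ and projects injectively to $V_h\oplus V_{\bar h}$. As $\rho\neq0$, (G1) applies.
\end{proof}

Let $\hat\rho$ be a nonzero solution and put $z(a)=g_e(a\hat\rho)$. Whenever $z(a)\ne0$,
\begin{equation}
Z=Z(a)\,z(1)/z(a).
\label{ratio}
\end{equation}
This identity holds for \emph{any} graded model in which the solutions of (\ref{env}) form a line.

If $X=V$, which is tested by $\dim X_h=2\log_2\dim F_h$, a cut is immediate. On a half-edge with $\dim F_h>1$, choose $n,n^*\in X_h$ with $n^2=n^{*2}=0$ and $nn^*+n^*n=1$. One of the projectors $nn^*$, $n^*n$ has $z\ne0$, and it is a cut by (G3). The next three Subsections treat the case $X\neq V$.

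\subsection{Finding a thick loop}

Consider a non-backtracking walk that starts at $h$ by crossing its edge. Let $\Cl(U)$ be the algebra transported along it. Let $X'$ be the space of those elements of $\Cl(U)$ that lie in $X$ at every stage of the walk. Then $X'\cap V_h=U$. Call the walk \emph{live} if $X'$ contains an element of degree at least three. This is the computable condition $\dim X'>\log_2\dim\Cl(U)$.

A walk is live if and only if it follows a strand. Indeed, a walk along a strand is live by Proposition \ref{prop:strands}(iii). Conversely, take an element of $X'$ of degree $r\geq 3$, and a piece in which its symbol has a nonzero component. At a passage from leg $i$ to leg $j$ the symbol lies in $\Lambda^r(S_i\cap S_j)$. So the piece is shared by $i$ and $j$, and the argument continues on the next edge.

If $X_h\ne V_h$, the one-edge walk from $h$ is live, and every live walk has a live extension. Extend greedily for $\sum_e\dim V_e$ steps, which bounds the length of a strand. Some initial segment is then a thick loop. Take the shortest such segment. It is not a repetition of a shorter closed walk.

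Its algebra is $A=\Cl(S)$ with $\dim S\ge3$, and it is computed by going around at most $\dim V_h$ times. Transport around the loop is an automorphism $\theta$ of $A$ with $\theta S=S$. Each passage of the loop through a half-edge carries a copy of $S$.

\begin{lemma}
\label{lem:copies}
The copies of $S$ on one half-edge are linearly independent and mutually orthogonal.
\end{lemma}
\begin{proof}
Follow two of the copies away from the half-edge in the same direction, going forward or backward along the loop as needed. The two walks eventually separate, since the loop is not a repetition and a non-backtracking loop cannot equal its own reversal. At that point they enter a vertex through one leg $i$ and leave through different legs. Their two-leg currents lie in the isotropic space $L_v$ and overlap only on $i$, so the copies are orthogonal.

The sums of the copies satisfy the hypothesis of Lemma \ref{lem:nobranch}. A linear relation among the copies on a leg therefore splits according to the exit leg. Continuing until all the walks have separated shows that the relation is trivial.
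\end{proof}

\subsection{Cutting a loop whose algebra is semisimple}
\label{subsec:ss}

In this case the form on $S$ is nondegenerate. The even part $B$ of $A$ is a full matrix algebra of size at least two, or a sum of two such factors $B_i$. Decompose $B$ into minimal left ideals, and choose $a$ in one of them with $z(a)\ne0$. We use only the following property:
\begin{equation}
\mbox{each component $a_i\in B_i$ is zero, or has rank one and $z(a_i)\ne0$.}
\label{rankone}
\end{equation}
The operator $a$ need not be Gaussian for the unknown space $V_h$.

\begin{lemma}
An element $a\in B$ that satisfies (\ref{rankone}) and $z(a)\neq0$ is a cut.
\end{lemma}
\begin{proof}
Clearly $a$ is not invertible. Let $c\in B$ be invertible, and let $y\in B$. Move $c$ around the loop in the model $M(cy)$. Each move is a gauge transformation, and by Lemma \ref{lem:copies} the moving operator commutes with $y$ at every other passage through $e$. Hence $M(cy)$ and $M(y\theta(c))$ are gauge equivalent. It follows that $z(cy)=z(y\theta(c))$, and by linearity this holds for all $c\in B$.

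Let $B_i$ be a factor on which $z\ne0$. Taking $c$ to be its unit shows that $\theta B_i=B_i$. Write $z(y)=\mathrm{Tr}(yb)$ on $B_i$. Then $bc=\theta(c)b$ for all $c\in B_i$, so $b$ is invertible by Schur's lemma. The gauge move $y\mapsto cy\theta(c)^{-1}$ conjugates $yb$ by $c$. Rank-one matrices with the same nonzero trace are conjugate. Therefore the gauge class of $M(a)$ depends only on the numbers $z(a_i)$.

It remains to realize these numbers by a product of vectors of $S$. Choose $\lfloor(\dim S-1)/2\rfloor$ mutually orthogonal hyperbolic pairs $n_t,n_t^*$ in $S$, and put $\varepsilon=\prod_tn_tn_t^*$. If $\dim S$ is odd, $\varepsilon_1=\varepsilon$ has rank one in $B$. If $\dim S$ is even, one pair $n,n^*$ remains, and $\varepsilon_1=\varepsilon nn^*$ and $\varepsilon_2=\varepsilon n^*n$ have rank one in the two factors. Any combination of the $\varepsilon_i$ is a product of vectors, because $\alpha nn^*+\beta n^*n=(n+n^*)(\alpha n^*+\beta n)$.

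Products of $2\dim S$ vectors span $B$. So for generic such products $c,c'$ we have $z(c\varepsilon_ic')\ne0$ whenever $z\neq0$ on $B_i$. A suitable element $a'=c(\sum_i\alpha_i\varepsilon_i)c'$ then satisfies (\ref{rankone}) with $z(a'_i)=z(a_i)$. The model $M(a')$ is Gaussian by (G3), and hence so is $M(a)$.
\end{proof}

\subsection{Cutting a loop whose algebra has a radical}

Now $R=S\cap S^\perp\ne0$. The radical of $A$ is $RA$, so the subspace $\ker R\subset F_h$ can be computed. Solve the linear equations for an even projector $a$ onto $\ker R$ that commutes with the other copies of $A$ on $F_h$.

Such a projector exists. By Lemma \ref{lem:copies}, a basis $n_t$ of $R$ has dual vectors $n_t^*\in V_h$ that span an isotropic space and are orthogonal to the other copies of $S$. Then $\prod_tn_tn_t^*$ is a solution.

\begin{lemma}
Every such projector $a$ is a cut.
\end{lemma}
\begin{proof}
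Call a copy of $R$ incoming or outgoing according to whether the loop enters or leaves a vertex there. The form $g_ea$ vanishes on $RF_{\bar h}$, so we may divide $F_{\bar h}$ by this subspace. The next vertex factor is then annihilated by its outgoing copy of $R$, so we may restrict that leg to the kernel of this copy. The next edge form then vanishes on the image of the following incoming copy, and so on around the loop.

By Lemma \ref{lem:copies}, each $F_i$ is a free module over the exterior algebra of the direct sum of its copies of $R$. Thus the steps act on separate tensor factors and do not disturb one another. The projector $a$ descends at each step because it commutes with the other copies. The last step restricts $F_h$ to $\ker R$, where $a$ is the identity. So $M(a)$ is equivalent to the model $M'$ obtained from the original factors by dividing by the images of all incoming copies and restricting to the kernels of all outgoing ones.

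Let $\mathcal R\subset\bigoplus_iV_i$ be the sum of all the copies. The two-leg currents of the vertices span a subspace of $L\cap\mathcal R$ of dimension $\frac12\dim\mathcal R$. Those of the edges do the same in $K\cap\mathcal R$. Since $L\cap K=0$, these spans are the whole intersections, and
\begin{equation}
\mathcal R=(L\cap\mathcal R)\oplus(K\cap\mathcal R).
\label{Rsplit}
\end{equation}
In particular $L$ meets the sum of the incoming copies trivially, and $K$ meets the sum of the outgoing copies trivially. By (G4) the factors of $M'$ are nonzero and Gaussian. Their total annihilators are the images of $L\cap\mathcal R^\perp$ and $K\cap\mathcal R^\perp$ in $\mathcal R^\perp/\mathcal R$.

If $\ell\in L$ and $k\in K$ satisfy $\ell-k\in\mathcal R$, then $\ell\in\mathcal R$ by (\ref{Rsplit}) and $L\cap K=0$. The two images thus intersect trivially, and $Z(a)\ne0$ by (G2).
\end{proof}

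\subsection{Proof of Theorem \ref{thm:main}}

Pass to the fermionic form and repeat the following steps.
\begin{enumerate}
\item Reduce the model. If a factor vanishes, return $0$. If all spaces are one-dimensional, multiply the remaining scalars, signs and recorded ratios, and return the result.
\item Compute $X$. If $X_h$ has dimension larger than $2\log_2\dim F_h$ for some $h$, find a thick loop starting there. Otherwise choose any $h$ with $\dim F_h>1$.
\item Solve (\ref{env}) and construct the operator $a$ described above.
\item Check that the solutions of (\ref{env}) form a line, that $a$ is even and not invertible, and that $z(a)\ne0$. Record $z(1)/z(a)$ and replace the model by $M(a)$.
\end{enumerate}
Report failure if a construction or a check does not succeed.

By (\ref{ratio}), any returned value is correct. Each round lowers $\sum_h\dim F_h$. A round consists of linear algebra, the choice of an isotropic vector, and the computation of the radical and the minimal ideals of an algebra of matrices, all of polynomial cost \cite{Ebe,Ron}. For a graded hidden Wick model with $Z\ne0$, every round starts from a reduced Gaussian model with nonzero partition function, so no step fails. The statement about integer tables is proved in the Appendix. \hfill$\blacksquare$

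\section{Recovering the parity}
\label{sec:parity}

We return to ordinary tensor products. Let $\sigma$ be the automorphism of a Clifford algebra that negates its generators. On $\End F_h$ it is conjugation by $P_h$. It can be read off from the way two subalgebras pass through each other.

\begin{lemma}
\label{lem:exchange}
Let $A_1=\Cl(U_1)$ and $A_2=\Cl(U_2)$, where $U_1,U_2$ are subspaces of one fermion space with $U_1\cap U_2=0$ and $U_2\ne0$. Let $\{y_\alpha\}$ be any basis of $A_2$. For $x\in A_1$ write $y_\alpha x=\sum_\beta x_{\alpha\beta}y_\beta$ with $x_{\alpha\beta}\in A_1$. Then
\[
\sigma(x)=\frac{2}{\dim A_2}\sum_\alpha x_{\alpha\alpha}-x .
\]
\end{lemma}
\begin{proof}
Multiplication $A_1\otimes A_2\to\Cl(U_1\oplus U_2)$ is bijective, so the $x_{\alpha\beta}$ exist and are unique. Their trace does not depend on the basis, so we take ordered monomials in a basis of $U_2$. For $y\in U_2$ we have $yx-\sigma(x)y\in A_1$. Hence a monomial of length $m$ has diagonal entry $\sigma^m(x)$. Half of the monomials have odd length.
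\end{proof}

Consider a vertex of a reduced model. Let $j$ be a leg, and let $I=(h,\ldots)$ be an arc of legs that immediately follows $j$ in either direction. Suppose that $f_v$ has full support on $F_I=\bigotimes_{i\in I}F_i$, and put
\[
A(j,I)=\{Y\in\End F_I:\ Yf_v\in(\End F_j)f_v\}.
\]

\begin{definition}[Resolved edge.]
An edge $e=\{h,\bar h\}$ is resolved if $\dim F_h=1$ or one of the following holds.

(a) For some such $j$ and $I=(h,\ldots)$ at one end of $e$, the algebra $A(j,I)$ is not scalar and meets $\End F_h\otimes1$ only in scalars.

(b) For the legs $j,j'$ next to $h,\bar h$ on the same side of $e$, the algebra $A(j,h)$ and the transpose of $A(j',\bar h)$ with respect to $g_e$ are both non-scalar, meet only in scalars, and generate $\End F_h$.
\end{definition}

These conditions are gauge invariant and are tested by linear algebra.

\begin{proof}[Proof of Theorem \ref{thm:parity}:]
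Reduce the model. If a factor vanishes, then $Z=0$. Otherwise the reduced model is gauge equivalent to a Wick model. The constructions below are covariant, so we may verify them in the Wick gauge.

List the legs in the order $j$, $I$, and then the rest. The ordinary action of a homogeneous $Y\in\End F_I$ differs from its graded action by a power of $P_j$, which can be absorbed in $\End F_j$. Lemma \ref{lem:transport}, with $I$ treated as one leg, gives $A(j,I)=\Cl(U)$. Here $U$ lies in the span of the Jordan--Wigner operators of the wires of $I$, numbered from the side of $j$.

In case (a), the algebra $\End F_h\otimes1$ is generated by the operators of the first $k_e$ wires. So Lemma \ref{lem:exchange} computes $\sigma$ on $\End F_h$. In case (b), the wires of $e$ are numbered from the same side at both ends, and transposition preserves the span of their Jordan--Wigner operators. So Lemma \ref{lem:exchange} computes $\sigma$ on both algebras, and hence on $\End F_h$. In either case the equations $P_hx=\sigma(x)P_h$ and $P_h^2=1$ give $P_h$ up to sign. The sign is only a shift of the grading.

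The unresolved edges form a forest. At a leaf of this forest, the linear equation $P_hf_v=\pm\prod_{i\ne h}P_if_v$ determines the one missing parity. Removing leaves one at a time gives all the parities, and Theorem \ref{thm:main} applies.

Now let every edge have $k\ge1$ wires. The Wick weights of a given parity at a vertex form an irreducible variety. A generic $L_v$ meets trivially any fixed nondegenerate subspace of at most half the dimension of $V_v$. To see this, split $V_v$ into two orthogonal nondegenerate halves, one containing the subspace, and take the graph of an anti-isometry between them. Both parities occur among such graphs. In particular, a generic model is reduced.

At a vertex of degree $d\ge4$, take $I$ with $\lfloor d/2\rfloor$ legs. Generically $L_v$ meets $V_I$ and $V_j\oplus V_h$ trivially, while it meets $V_j\oplus V_I$ nontrivially by dimension. This is condition (a).

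If both ends of $e$ have degree three, the two algebras in (b) are generated by $k$-dimensional subspaces of the $2k$-dimensional space $V_e$. Condition (b) says that these subspaces are complementary, which is an open condition. It is nonempty. Split each leg into two orthogonal nondegenerate halves, choosing opposite assignments at the two ends of $e$. Let $L_v$ join the halves of adjacent legs by anti-isometries, with signs chosen to give the desired parity. The two subspaces are then orthogonal complements.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:concl}

We have shown that a change of basis respecting the parity cannot make a Wick model hard, whatever the size of the alphabet. The fermions are determined by the factor functions, except along thick loops, and those loops can be cut without identifying the fermions on them.

In Theorem \ref{thm:main}, planarity is used only through Lemma \ref{lem:sign}. The algorithm therefore applies to Grassmann networks on arbitrary graphs. On an orientable surface of genus $g$, the sign $(-1)^{Q}$ is a linear combination of $4^g$ affine signs, so $4^g$ runs suffice.

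Three questions remain open.
\begin{itemize}
\item Can the parity always be found in polynomial time? The remaining case is a cycle of unresolved edges. Since the algorithm never returns a wrong value, any candidate symmetry can be tried safely.
\item How hard is it to decide whether a Wick gauge exists when there are thick loops, or when $Z=0$? In the other cases Theorem \ref{thm:unique} settles the graded question: compute $X$ and test whether it makes the model Gaussian.
\item Does the method extend to a product of independent Wick models hidden by a common gauge? Such a product is easy, but it has one parity for each factor.
\end{itemize}

\appendix

\section{Integer tables}

\emph{Finite fields.} Consider a model over a finite field of odd characteristic that is a graded hidden Wick model over the algebraic closure. The algorithm then runs in randomized polynomial time without extending the field. Three steps need comment.

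First, radicals and minimal left ideals are found by the methods of \cite{Ron}. Second, the isotropic vector needed when $X=V$ exists over the ground field. Indeed, a quadratic form in at least three variables over a finite field is isotropic, and if $\dim X_h=2$ then $X_h$ consists of all odd $2\times2$ matrices.

Third, in Section \ref{subsec:ss} the algebra $B$ may be a matrix algebra over the quadratic extension. Over the closure, an element $a$ of a minimal left ideal then has two conjugate components of rank one. The values $z(a_1)$ and $z(a_2)$ are conjugate and have a nonzero sum, so both are nonzero. Thus (\ref{rankone}) still holds.

\emph{Reduction modulo a prime.} Let the tables have integer entries of at most $\beta$ bits, and suppose that $Z\neq0$. By Lemma \ref{lem:reduce}, a graded hidden Wick model is joined to a Wick model by $O(N)$ transfers through models of size at most $N$. Take the transfer matrices, the intermediate tables and the Wick parameters as unknowns. The existence of such a chain is then expressed by a solvable system of $N^{O(1)}$ integer polynomial equations, in $N^{O(1)}$ unknowns and of degree $N^{O(1)}$.

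We use the following result of Koiran \cite{Koi}. Consider a system in $n$ unknowns whose coefficients have at most $\beta$ bits, and let $D$ be two plus the sum of its degrees. If the system is solvable over $\mathbb{C}$, it has a solution whose coordinates are roots of nonzero integer polynomials with coefficients of at most $\beta\,2^{(n\log D)^{O(1)}}$ bits.

Such a solution reduces to a solution over $\overline{\mathbb{F}}_p$ for every prime $p$ that divides none of the leading coefficients. The number of exceptional primes is at most $2^{(N+\beta)^{O(1)}}$. Choose a random prime with a sufficiently large polynomial number of bits. With high probability it is not exceptional, and we may take it to exceed twice the trivial bound on $|Z|$. Run the algorithm over $\mathbb{F}_p$, and output the residue of least absolute value, or $0$ in case of failure. If $Z=0$ this is always correct, and if $Z\ne0$ it is correct with high probability.

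For Theorem \ref{thm:parity}, add to the system the rank conditions that express reducedness and the resolved edges, using auxiliary unknown matrices. Then work over $\mathbb{F}_{p^2}$, which contains the square roots needed to normalize the $P_h$.

\begin{thebibliography}{99}
\bibitem{Kas} P. W. Kasteleyn, Dimer statistics and phase transitions, J. Math. Phys. {\bf 4}, 287 (1963).
\bibitem{Fis} M. E. Fisher, On the dimer solution of planar Ising models, J. Math. Phys. {\bf 7}, 1776 (1966).
\bibitem{Val} L. G. Valiant, Holographic algorithms, SIAM J. Comput. {\bf 37}, 1565 (2008).
\bibitem{CC} V. Y. Chernyak and M. Chertkov, Planar graphical models which are easy, arXiv:0902.0320.
\bibitem{CL} J.-Y. Cai and P. Lu, Holographic algorithms: from art to science, J. Comput. Syst. Sci. {\bf 77}, 41 (2011).
\bibitem{Mor} J. Morton, Pfaffian circuits, arXiv:1101.0129.
\bibitem{MM} S. Margulies and J. Morton, Polynomial-time solvable \#CSP problems via algebraic models and Pfaffian circuits, arXiv:1311.4066.
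\bibitem{Chen} S. Chen, Basis collapse for holographic algorithms over all domain sizes, STOC 2016, arXiv:1511.00778.
\bibitem{Xia} M. Xia, Base collapse of holographic algorithms, STOC 2016.
\bibitem{LM} C. Liu and B. Meng, When matchgate base collapse fails, arXiv:2610.00079.
\bibitem{CF} A. Chapman and S. T. Flammia, Characterization of solvable spin models via graph invariants, Quantum {\bf 4}, 278 (2020).
\bibitem{Bra} S. Bravyi, Contraction of matchgate tensor networks on non-planar graphs, arXiv:0801.2989.
\bibitem{LMN} J. M. Landsberg, J. Morton and S. Norine, Holographic algorithms without matchgates, arXiv:0904.0471.
\bibitem{KC} L. P. Kadanoff and H. Ceva, Determination of an operator algebra for the two-dimensional Ising model, Phys. Rev. B {\bf 3}, 3918 (1971).
\bibitem{BF} D. Bernard and G. Felder, Quantum group symmetries in two-dimensional lattice quantum field theory, Nucl. Phys. B {\bf 365}, 98 (1991).
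\bibitem{Mac} A. K. Mackworth, Consistency in networks of relations, Artif. Intell. {\bf 8}, 99 (1977).
\bibitem{HN} G. Harder and M. S. Narasimhan, On the cohomology groups of moduli spaces of vector bundles on curves, Math. Ann. {\bf 212}, 215 (1975).
\bibitem{VK} P. O. Vontobel and R. Koetter, Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes, arXiv:cs/0512078.
\bibitem{Har} D. K. Harrison, A Grothendieck ring of higher degree forms, J. Algebra {\bf 35}, 123 (1975).
\bibitem{New} M. H. A. Newman, On theories with a combinatorial definition of ``equivalence'', Ann. Math. {\bf 43}, 223 (1942).
\bibitem{Che} C. Chevalley, {\it The Algebraic Theory of Spinors} (Columbia University Press, 1954).
\bibitem{Ebe} W. Eberly, Decompositions of algebras over $\mathbb{R}$ and $\mathbb{C}$, Comput. Complexity {\bf 1}, 211 (1991).
\bibitem{Ron} L. R\'onyai, Computing the structure of finite algebras, J. Symb. Comput. {\bf 9}, 355 (1990).
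\bibitem{Koi} P. Koiran, Hilbert's Nullstellensatz is in the polynomial hierarchy, J. Complexity {\bf 12}, 273 (1996).
\end{thebibliography}

\end{document}
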